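# Lower bounds on approximation schemes for the MAXSPACE advertisement problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of MAXSPACE has $K$ slots of size $L$ and a set of ads, each with a size $s_i$ and a frequency $w_i$. An ad is either rejected or shown in exactly $w_i$ different slots, and the occupied space is to be maximized. In MAXSPACE-R, ads also have release dates. Let $N$ be the input length, with $K$ written in unary. We prove that, under the Exponential Time Hypothesis, a $(1-\varepsilon)$-approximation for MAXSPACE requires time $N^{\Omega(1/\varepsilon)}$, even if every size is at least $\varepsilon L$. For these instances, we give an algorithm with the matching exponent $O(1/\varepsilon)$.

We also locate the sizes at which efficient approximation schemes cease to exist. Da Silva, Pedrosa and Schouery solve MAXSPACE-R exactly, in time polynomial in $N$, when all sizes exceed $L/2$. We show that, unless FPT = W[1], there is no EPTAS when the sizes lie in any fixed neighborhood of $L/2$, even with all numbers in unary. Without release dates, we prove both statements with $L/3$ in place of $L/2$.

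**keywords:** Lower Bound, EPTAS, Exponential Time Hypothesis, Scheduling of Advertisements, MAXSPACE.

## 1 Introduction

A website that sells space on a banner makes two decisions: which campaigns to accept, and which ads to show together at each moment. Since a campaign pays only if it is displayed the agreed number of times, neither decision can be made without the other. We ask how much computation is needed to come close to the best revenue.

In the model of Adler et al. [1], there are ads $\mathcal A=\{A_1,\dots,A_n\}$ and slots $B_1,\dots,B_K$ of size $L$. Ad $A_i$ has a *size* $s_i\le L$ and a *frequency* $w_i\le K$. A feasible schedule selects some ads and puts a copy of each selected $A_i$ in exactly $w_i$ distinct slots, so that the sizes in each slot add up to at most $L$. The *area* of $A_i$ is $s_iw_i$, and the *fullness* of a schedule is the total area selected. MAXSPACE asks for a schedule of maximum fullness. In the related problem MINSPACE, all ads are selected and $L$ is minimized.

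Da Silva, Pedrosa and Schouery [4] study two generalizations. In MAXSPACE-R, ad $A_i$ has a release date $r_i$ and may use only slots $B_j$ with $j\ge r_i$. MAXSPACE-RDV adds deadlines and arbitrary values.

### 1.1 Previous Works

MAXSPACE is strongly NP-hard [1, 5], and Freund and Naor [8] give a $(1/3-\varepsilon)$-approximation. Da Silva et al. [4] give a $1/9$-approximation for MAXSPACE-R. One of its components is an exact algorithm for *large* ads, those with $s_i>L/2$. They also give an approximation scheme for MAXSPACE-RDV with constant $K$, and observe that a fully polynomial scheme is impossible for $K=2$ unless P = NP. We know of no published lower bound for approximating these problems that goes beyond excluding fully polynomial schemes.

Two close relatives can be approximated in time $\phi(\varepsilon)N^{O(1)}$. The first is MAXSPACE with unit frequencies, which is a case of Multiple Knapsack (Jansen [11]). The second is MINSPACE, which is a case of scheduling with bag constraints (Grage et al. [9]). Thus neither selection nor frequencies alone prevent such a running time.

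For two-dimensional knapsack, Kulik and Shachnai [14] exclude this running time unless FPT = W[1]. Jansen et al. [12] and Doron-Arad et al. [6] prove conditional lower bounds on the exponent for multidimensional knapsack. We borrow from [14] the idea of perturbing two parameters of an item in opposite directions. Our complementary pairs of ads resemble the pairs of tasks in Wiese's hardness proof for unsplittable flow on a path [19]. Unsplittable flow with time windows is APX-hard [2], but there a task occupies consecutive slots and capacities vary.

### 1.2 Our results

As in the treatment of MAXSPACE-R in [4], algorithms may take time polynomial in $K$. We therefore let $N$ be the input length with $K$ in unary. An *efficient polynomial-time approximation scheme* (EPTAS) finds a $(1-\varepsilon)$-approximation in time $\phi(\varepsilon)N^{O(1)}$, for a computable function $\phi$. The *Exponential Time Hypothesis* (ETH) says that, for some $\gamma>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\gamma v})$.

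Under ETH, we show that a $(1-\varepsilon)$-approximation for MAXSPACE needs time $N^{\Omega(1/\varepsilon)}$, even when all sizes are at least $\varepsilon L$ (Theorem 1). The bound carries over to MAXSPACE-R and to MAXSPACE-RDV with $K$ in the input. For MAXSPACE with sizes at least $L/m$, we give a scheme with running time $\phi(\varepsilon,m)N^{O(m+1/\varepsilon)}$ (Theorem 2). So, under ETH, the optimal exponent for MAXSPACE with sizes at least $\varepsilon L$ is $\Theta(1/\varepsilon)$.

We then show that the threshold $L/2$ in the exact algorithm of [4] cannot be lowered, even if one settles for an EPTAS, unless FPT = W[1]. We also find the threshold without release dates. In the table, $\delta>0$ is any constant.

| Problem | Solved exactly in time $N^{O(1)}$ | Strongly NP-hard, and no EPTAS unless FPT = W[1] |
|---|---|---|
| MAXSPACE-R | all sizes above $L/2$ [4] | all sizes within $\delta L$ of $L/2$ (Theorem 3) |
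| MAXSPACE | all sizes above $L/3$ (Theorem 4) | all sizes within $\delta L$ of $L/3$ (Theorem 3) |

The reduction of [14] needs huge numbers in both dimensions, whereas our frequencies must be polynomially bounded. In addition, a schedule is free to group the ads differently in each slot. We handle both issues with the identity $(D+\sigma)(D-\sigma)=D^2-\sigma^2$. If an offset $\sigma$ is added to the size of an ad and subtracted from its frequency, the area changes by only $\sigma^2$. A near-optimal schedule then has far less unused space than it has slots. Since sizes are essentially integers, almost every slot is filled exactly, and each such slot imposes an equation on the offsets.

Section 2 proves the lower bound on the exponent, and Section 3 gives the matching scheme. Sections 4 and 5 establish the thresholds. Section 6 discusses what remains open.

## 2 An $N^{\Omega(1/\varepsilon)}$ lower bound for MAXSPACE

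In each of our reductions, ad $A_i$ has a positive integer *score* $p_i$, and there are an integer $P$ and a unit $Q>0$ such that
$$KL\le PQ\qquad\text{and}\qquad |s_iw_i-p_iQ|\le \frac{p_iQ}{8P}\quad\text{for all } i. \tag{1}$$
A feasible schedule is *complete* if the scores of its ads add up to $P$. Lemma 1 lets us reason only about complete schedules.

**Lemma 1.** *Suppose that (1) holds and a complete schedule exists. If $\varepsilon\le 1/(2P)$, then every $(1-\varepsilon)$-approximate schedule is complete.*

*Proof.* A total score of at least $P+1$ gives fullness at least $(P+1)(1-\frac1{8P})Q>KL$, which is impossible. A total score of at most $P-1$ gives fullness less than $(P-\frac78)Q$. A complete schedule has fullness at least $(P-\frac18)Q$, so a $(1-\varepsilon)$-approximate schedule has fullness at least $(P-\frac58)Q$. ∎

### 2.1 A reduction from $q$-SUM

In $q$-SUM, we are given integers $x_1,\dots,x_R,t$, and we ask for a set $J$ of exactly $q$ indices with $\sum_{j\in J}x_j=t$. Let $q\ge2$ be even, so that $k=q+1$ is odd. Define
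$$H=k^2R,\qquad \Delta=kH,\qquad D=20k^2\Delta^2,\qquad M=5k\,(1+|t|+\max_j|x_j|).$$

An *item* is a pair $(\sigma,\xi)$. For $1\le j\le R$, there is an *ordinary* item $(H+j,\;x_j/M)$. For $1\le y\le qR$, there is a *closing* item $(-qH-y,\;-t/M)$. The numbers $|\sigma|$ are distinct positive integers bounded by $\Delta$, and $|\xi|<1/(5k)$.

Set $L=5kD$ and $K=(5k-2)D$. Each item gives a positive and a negative ad, called *twins*. There are also two *blockers*, $X$ and $Y$.

| Ad | Size | Frequency | Score |
|---|---|---|---|
| positive ad of $(\sigma,\xi)$ | $2D+\sigma+\xi$ | $k(2D-\sigma)$ | $4$ |
| negative ad of $(\sigma,\xi)$ | $2D-\sigma-\xi$ | $k(2D+\sigma)$ | $4$ |
| $X$ | $3kD$ | $(4k-2)D$ | $12k-6$ |
| $Y$ | $(5k-4)D$ | $kD$ | $5k-4$ |

Let $Q=kD^2$ and $P=25k-10$, so that $KL=PQ$. The area of a blocker is exactly $Q$ times its score. The area of an item ad differs from $4Q$ by at most $k\Delta^2+D\le 2D\le 4Q/(8P)$. Hence (1) holds. Note that $P$ is the score of both blockers plus $2k$ item ads, and that every size is at least $D=L/(5k)$.

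Lemma 2 builds a schedule from a solution. Lemma 3 describes the slots that are filled exactly, and Lemma 4 uses it to recover a solution from a schedule.

**Lemma 2.** *If the $q$-SUM instance has a solution, then a complete schedule exists.*

*Proof.* Given a solution $J$, take its ordinary items and the closing item with $y=\sum_{j\in J}j$. These $k$ items satisfy $\sum\sigma=\sum\xi=0$.

Fill $(2k-1)D$ slots with $X$ and the $k$ positive ads. Fill another $(2k-1)D$ slots with $X$ and the $k$ negative ads. For each item, fill $D$ slots with $Y$ and the two twins. All $K$ slots now have load $L$, the blockers have the right frequencies, and each item ad has $2kD$ copies.

For each item, the larger twin has $k|\sigma|$ copies too many, and the smaller twin has $k|\sigma|$ too few. Replace the larger by the smaller in $k|\sigma|\le D$ slots that contain $X$ and the larger twin. These slots did not contain the smaller twin, and their loads decrease. ∎

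The *base size* of an ad is its size without the term $\pm\xi$. The *offset* of an item ad is its base size minus $2D$. A slot holds at most $5k$ ads, so the omitted terms total less than 1 in absolute value. Base sizes are integers, so their sum in a feasible slot is at most $L$. In this section, a slot is *exact* if this sum equals $L$.

**Lemma 3.** *An exact slot consists either of $Y$ and two twins, or of $X$ and $k$ ads of the same sign. In the second case, $q$ of these ads are ordinary and one is closing.*

*Proof.* The offsets in a slot total at most $5k\Delta<D$ in absolute value. In an exact slot their total is a multiple of $D$, so it is zero. Since $L/D$ is odd, the slot contains a blocker. The two blockers do not fit together.

A slot with $Y$ thus has two item ads with opposite offsets, and these are twins.

A slot with $X$ has $k$ item ads. Let $a$ be the number of positive ordinary ads in it minus the number of negative ordinary ads. Define $b$ in the same way for closing ads. The sum of the offsets is within $kqR<H$ of $(a-qb)H$, so $a=qb$. As $a+b\equiv k\equiv1\pmod 2$, we have $b\ne0$. Now $k|b|=|a|+|b|\le k$, which forces $|b|=1$ and $|a|+|b|=k$. Therefore all $k$ ads have the sign of $b$, and exactly one is closing. ∎

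**Lemma 4.** *If a complete schedule exists, then the $q$-SUM instance has a solution.*

*Proof.* The schedule has at most $P/4<7k$ item ads. Measured with base sizes, its fullness is $KL-\sum k\sigma^2$, where the sum is over these ads. Hence at most $\ell=7k^2\Delta^2=0.35D$ slots are not exact.

If a blocker were missing, at least $kD>\ell$ slots would have no blocker, contradicting Lemma 3. So both blockers and exactly $2k$ item ads are scheduled.

At least $kD-\ell$ exact slots contain $Y$, so ads of both signs are scheduled. Every item ad has frequency at least $2kD-k\Delta>kD+\ell$, and therefore appears in an exact slot with $X$. By Lemma 3, at least $k$ ads of each sign are scheduled, and hence exactly $k$. Moreover, some exact slot contains all the positive ads, and another contains all the negative ads.

We claim that these two sets come from the same items. The offsets of the positive ads sum to zero, so their frequencies sum to $2k^2D$. Let $\alpha$ be the number of exact slots that contain $X$ and the positive ads. Counting positive copies gives
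$$k\alpha+(kD-\ell)\le 2k^2D,$$
so $\alpha\le 2kD-D+\ell$. The number of copies of any given positive ad in exact slots with $Y$ is then at least
$$(2kD-k\Delta)-\alpha-\ell\ \ge\ D-k\Delta-2\ell\ >\ 0.$$
Its twin is therefore scheduled, which proves the claim.

Feasibility of the exact slot with all positive ads gives $\sum\xi\le0$ over these $k$ items. The slot with all negative ads gives $\sum\xi\ge0$. Thus the numbers $x_j$ of the $q$ ordinary items add up to $t$. ∎

### 2.2 The bound on the exponent

The hardness of $q$-SUM under ETH is due to Pătraşcu and Williams [18]. We need it for each fixed $q$, so the proof below includes the short derivation.

**Theorem 1.** *Assume ETH. There are constants $c,\varepsilon_0>0$ such that, for every fixed $0<\varepsilon\le\varepsilon_0$, no $(1-\varepsilon)$-approximation for MAXSPACE runs in time $O(N^{c/\varepsilon})$. This holds even if all sizes are at least $\varepsilon L$.*

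*Proof.* By the Sparsification Lemma [10] and the textbook reduction from 3-SAT, there is a $\gamma>0$ such that Subset Sum with $v$ positive integers of $O(v)$ bits cannot be solved in time $O(2^{\gamma v})$; see also [12].

Let $\varepsilon\le1/300$, and let $k$ be the largest odd integer with $k\le1/(50\varepsilon)$. Then $q=k-1\ge1/(100\varepsilon)$.

Take a Subset Sum instance with target $t_0$, and let $S$ be an integer exceeding both $t_0$ and $q$ times the sum of the numbers. Split the numbers into groups $0,\dots,q-1$ of at most $\lceil v/q\rceil$ numbers each. For every subset of group $i$, list its sum plus $S(q+1)^i$. Set $t=t_0+S\sum_{i}(q+1)^i$. By uniqueness of the representation in base $q+1$, any $q$ entries with sum $t$ come from different groups. This gives an equivalent $q$-SUM instance with $R\le q2^{\lceil v/q\rceil}$.

Apply the reduction of Section 2.1. It produces $2kR+2$ ads and $K\le100k^9R^2$ slots, so $N=O(2^{3v/q})$ for fixed $q$. All sizes are at least $L/(5k)\ge\varepsilon L$, and $\varepsilon\le1/(2P)$. By Lemmas 1, 2 and 4, a $(1-\varepsilon)$-approximate schedule is complete if and only if the Subset Sum instance has a solution.

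An algorithm as in the statement finds such a schedule in time $O(2^{300cv})$. Building the instance takes time $2^{O(v/q)}$, which is $O(2^{\gamma v})$ if $\varepsilon_0$ is small enough. Taking $c=\gamma/300$ gives a contradiction. ∎

## 3 A matching scheme for MAXSPACE with sizes at least $L/m$

In this section, $L=1$, all sizes lie in $[1/m,1]$, and $m$ and $1/\varepsilon$ are integers. A slot thus holds at most $m$ ads.

If the frequencies add up to at most $K$, we schedule every ad, one copy per slot. Otherwise, take a shortest prefix of the ads with total frequency above $K$. Either its last ad or the rest has total frequency in $[K/2,K]$. We may therefore assume that the optimal fullness satisfies $\mathit{Opt}\ge K/(2m)$.

The *size classes* are the intervals $[a\varepsilon/m,(a+1)\varepsilon/m)$ for integers $1/\varepsilon\le a\le m/\varepsilon$. There are at most $m/\varepsilon$ classes, and two sizes in one class differ by a factor of at most $1+\varepsilon$. Define
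$$b=\frac{\varepsilon^2K}{8m^3},\qquad h=\frac{mK}{b}=\frac{8m^4}{\varepsilon^2},\qquad \lambda=\Big\lceil\frac{b}{2h}\Big\rceil.$$

An ad is *short* if $w_i<b$. In each class, sort the short ads by non-decreasing size. Cut this list into consecutive groups of total frequency in $[b,2b)$, discarding a final group of total frequency below $b$. Replace each group by one ad, a *bundle*, with the group's largest size and total frequency. Let $\mathcal A'$ be the resulting set of ads and $\mathit{Opt}'$ its optimum. All frequencies in $\mathcal A'$ are at least $b$, so a feasible schedule of $\mathcal A'$ has at most $h$ ads.

Lemma 5 shows that bundling loses little, by a shift in the style of linear grouping [7]. Lemma 6 shows that only $2m+1/\varepsilon$ ads have to be guessed individually.

**Lemma 5.** *A schedule of $\mathcal A'$ yields a schedule of $\mathcal A$ with at least $1/(1+\varepsilon)$ times its fullness. Also, $\mathit{Opt}'\ge\frac{1-\varepsilon}{1+\varepsilon}\mathit{Opt}$.*

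*Proof.* For the first statement, divide the slots of each bundle among its members.

For the second, fix an optimal schedule and a size class. Remove the $F$ copies of short ads of this class. This leaves $F$ *places*, with sizes $\pi_1\le\dots\le\pi_F$. List also the sizes $\rho_1\le\rho_2\le\cdots$ of all copies of all short ads of the class. Then $\rho_j\le\pi_j$ for $j\le F$.

Let $F_t$ be the total frequency of the first $t$ bundles of the class. Bundle $t$ has size $\rho_{F_t}$, so it fits in every place of index at least $F_t$. Let $\tau$ be the largest index with $F_\tau\le F-2mb$, or $0$ if there is none. Then $F-F_\tau\le 2mb+2b\le4mb$.

Insert the bundles $\tau,\tau-1,\dots,1$ in this order. When bundle $t$ is inserted, the number of unused places of index at least $F_t$ is at least
$$(F-F_t+1)-(F_\tau-F_t)>2mb.$$
These places lie in more than $2b$ slots, so the copies of the bundle can go to distinct slots.

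Do this for every class. The places left empty have total size at most $4mb\cdot m/\varepsilon=\varepsilon K/(2m)\le\varepsilon\mathit{Opt}$. Every other place keeps at least a fraction $1/(1+\varepsilon)$ of its load. ∎

The *type* of an ad of $\mathcal A'$ consists of its size class and the number $\lceil w_i/\lambda\rceil$. Since $K/\lambda\le2h^2$, the number of types is bounded by a function of $\varepsilon$ and $m$. Frequencies of one type differ by at most $\lambda-1\le b/(2h)\le\varepsilon b$. So areas of one type differ by a factor of at most $(1+\varepsilon)^2$.

A *candidate* is a set of at most $h$ ads formed as follows. Choose $V\subseteq\mathcal A'$ with $|V|\le2m+1/\varepsilon$, and a number $n_t$ for each type $t$. Then add to $V$, for every $t$, the $n_t$ ads of smallest size among those of type $t$ in $\mathcal A'\setminus V$. Taking the smallest items of each class is a device known from Multiple Knapsack [3]. Here we first need room to round up the frequencies.

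**Lemma 6.** *Some candidate can be scheduled and has area at least $\frac{1-\varepsilon}{(1+\varepsilon)^2}\mathit{Opt}'$.*

*Proof.* In an optimal schedule of $\mathcal A'$, call an ad *heavy* if its area exceeds $\varepsilon\mathit{Opt}'$. There are fewer than $1/\varepsilon$ heavy ads. If all scheduled ads are heavy, they form the required candidate.

Otherwise, remove a scheduled ad $A_z$ of largest size among those that are not heavy. This loses at most $\varepsilon\mathit{Opt}'$. Let $U$ be the set of slots it occupied, so $|U|\ge b$. Let $V$ consist of the heavy ads and the remaining ads that appear in more than half of the slots of $U$. There are at most $2m$ of the latter. Call the other scheduled ads *free*.

We raise the number of copies of each free ad $A_i$ to $\lambda\lceil w_i/\lambda\rceil$. In total, this requires at most $h(\lambda-1)\le|U|/2$ extra copies. A free ad is no larger than $A_z$ and is absent from at least $|U|/2$ slots of $U$. We can therefore insert the extra copies one by one into the space left by $A_z$, using each slot of $U$ at most once.

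Let $n_t$ be the number of free ads of type $t$. For each $j\le n_t$, replace the $j$-th smallest of them by the $j$-th smallest ad of type $t$ in $\mathcal A'\setminus V$. The new ad is no larger and needs no more copies than are available. Deleting surplus copies gives a schedule of a candidate, and each replacement loses a factor of at most $(1+\varepsilon)^2$ in area. ∎

A set $C$ of ads can be scheduled if and only if the following system has a solution in non-negative integers. It has a variable $y_I$ for each subset $I\subseteq C$ that fits in a slot:
$$\sum_I y_I\le K,\qquad\qquad \sum_{I\ni A_i}y_I=w_i\quad\text{for all } A_i\in C. \tag{2}$$

**Algorithm 1.** Scheme for sizes at least $L/m$.

```
1  if the frequencies add up to at most K
2      return all ads, one copy per slot
3  build the bundled instance A'
4  for each candidate C
5      if (2) has a solution, record the corresponding schedule
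6  return the fullest recorded schedule, with its bundles unpacked
```

**Theorem 2.** *MAXSPACE with all sizes at least $L/m$ has a $(1-\varepsilon)$-approximation that runs in time $\phi(\varepsilon,m)N^{O(m+1/\varepsilon)}$, for a computable function $\phi$.*

*Proof.* The number of candidates is at most $(n+1)^{2m+1/\varepsilon}$ times a function of $\varepsilon$ and $m$. System (2) has at most $2^h$ variables. Lenstra's algorithm [15] solves it in time that is a computable function of the number of variables times a polynomial in its length.

By Lemmas 5 and 6, the output has fullness at least $(1-\varepsilon)^2(1+\varepsilon)^{-4}\mathit{Opt}\ge(1-6\varepsilon)\mathit{Opt}$. Rescaling $\varepsilon$ completes the proof. ∎

With $m=\lceil1/\varepsilon\rceil$, the exponent matches Theorem 1 up to a constant factor.

## 4 Lower bounds for slots with two or three ads

Both reductions in this section start from 2-CSP. An instance consists of a simple graph without isolated vertices, an alphabet $\Sigma$, and a set of allowed pairs in $\Sigma^2$ for each edge. It is *satisfiable* if the vertices can be given letters so that every edge receives an allowed pair. We number the edges $1,\dots,k$.

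A *vertex choice* $(v,a)$ consists of a vertex and a letter. An *edge choice* $(j,a,b)$ consists of an edge $j=uv$ and a pair allowed on it. Its *ends* are $(u,a)$ and $(v,b)$.

We label the choices with a standard Sidon set. Let $R$ be the number of vertex choices and let $G=3R^3$. The $i$-th vertex choice gets the label $g=G+i+2Ri^2$, which lies in $(G,2G]$. For $i\ne i'$, the sum of the two labels determines $i+i'<2R$ and $i^2+i'^2$, and hence $\{i,i'\}$. The label of an edge choice is the sum of the labels of its ends, and lies in $(2G,4G]$. Thus all labels are distinct, and:

> $(\ast)$ The labels of two distinct vertex choices add up to the label of an edge choice only if they are its ends.

All sizes in this section are integers, and a slot is *exact* if its load is $L$. Fix $\delta>0$. Each reduction defines a bound $\Delta$ on its offsets and then uses
$$D=50k\Delta^2\lceil1/\delta\rceil,\qquad P=6k.$$

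### 4.1 A reduction for MAXSPACE-R with sizes close to $L/2$

For a choice $c$, define an offset $\sigma_c$ and a set $E(c)$ of edges as follows.

- If $c=(v,a)$, then $\sigma_c=5G+g(c)$, and $E(c)$ is the set of edges at $v$.
- If $c=(j,a,b)$, then $\sigma_c=5G-g(c)$, and $E(c)=\{j\}$.

The offsets are distinct and lie in $[G,\Delta]$, where $\Delta=7G$. Set
$$L=2D,\qquad T=3D-15G,\qquad M=2kD^2,\qquad K=3kMD-\frac{k(k+1)}2\,T.$$

Each choice $c$ gives a *family* of ads. For each $j\in E(c)$, the family has a large ad of *index* $j$, with size $D+\sigma_c$, frequency $M(D-\sigma_c)$, release date $K-jMT+1$ and score 1. The family also has one *partner*, with size $D-\sigma_c$, release date 1, score $|E(c)|$ and frequency
$$\sum_{j\in E(c)}\big[M(D+\sigma_c)-2(k+1-j)(D-\sigma_c)\big].$$

The number of slots that precede the release of every large ad is
$$Z=K-kMT=15kMG-\frac{k(k+1)}2\,T\ \ge\ kM(15G-1)\ \ge\ 2kM\Delta. \tag{3}$$
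In particular, the release dates are positive. Since $T\ge2D$, each frequency is at most the number of slots available to the ad.

Let $Q=MD^2$. Then $KL\le PQ$, and every ad satisfies
$$0\ \le\ p_iQ-s_iw_i\ \le\ p_i(M\Delta^2+2kD^2)\ \le\ 2p_iM\Delta^2. \tag{4}$$
This implies (1).

For a set $C$ of choices, let $T_j$ be the sum of $D-\sigma_c$ over the $c\in C$ with $j\in E(c)$. If the families of $C$ have total score $6k$, then $\sum_{c\in C}|E(c)|=3k$, and their total frequency is
$$6kMD-2\sum_{j=1}^k(k+1-j)T_j\ =\ 2K+2\sum_{j=1}^k\big[jT-(T_1+\dots+T_j)\big]. \tag{5}$$

**Lemma 7.** *This instance has a complete schedule if and only if the 2-CSP instance is satisfiable.*

*Proof.* Given a satisfying assignment, let $C$ be its vertex and edge choices, and select their families. The total score is $6k$, and $T_j=T$ for every $j$. By (5), there are $2K$ copies to place.

Put the large ads of index $j$ one after another in slots $K-jMT+1,\dots,K-(j-1)MT$. Put a copy of the corresponding partner beside each of these copies. There remain $2Z$ copies of partners. The partner of $c$ still needs
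$$\sum_{j\in E(c)}\big[2M\sigma_c-2(k+1-j)(D-\sigma_c)\big]$$
copies, a number in $[0,Z]$ by (3). List the remaining copies ad by ad and assign them to slots $1,\dots,Z,1,\dots,Z$, as in McNaughton's rule [17]. No ad appears twice in a slot, and any two partners fit together. The schedule is complete.

Conversely, take a complete schedule. By (4), its unused space is at most $12kM\Delta^2\le MD/4$, so at most $MD/4$ slots are not exact. A slot holds at most two ads. An exact slot holds a large ad and the partner of the same family.

A large ad has frequency above $MD/4$, so it is scheduled only if its partner is. The partner of $c$ has frequency at least $|E(c)|MD$, while each large ad has frequency below $MD$. If a partner were scheduled without one of its large ads, it would appear in at least $MD$ slots that are not exact. Hence the scheduled ads are the union of the families of some set $C$.

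The large ads of index at most $j$ occupy distinct slots among the last $jMT$. So $T_1+\dots+T_j\le jT$ for every $j$. On the other hand, the total frequency (5) is at most $2K$. All these inequalities are therefore equalities, and $T_j=T$ for every $j$.

Fix an edge $j$, and consider the $r\le3k$ choices $c\in C$ with $j\in E(c)$. They satisfy $rD-\sum\sigma_c=3D-15G$. Since $|\sum\sigma_c-15G|\le3k\Delta<D$, we get $r=3$ and $\sum(\sigma_c-5G)=0$. A vertex choice contributes a number in $(G,2G]$ to this sum, and an edge choice contributes a number in $[-4G,-2G)$. So there are two vertex choices and one edge choice. By $(\ast)$, the vertex choices are the ends of the edge choice.

Every choice $c$ at an endpoint of $j$ has $j\in E(c)$. Thus $C$ gives exactly one letter to each vertex, and every edge receives an allowed pair. ∎

### 4.2 A reduction for MAXSPACE with sizes close to $L/3$

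Without release dates, we need another way to make the schedule account for every edge. We give each edge a single *key* ad whose area is slightly discounted, so that a complete schedule must use all keys.

Set $H=13kG$, $\Delta=7H$, $L=3D$ and $K=2kD$. Each ad has size $D+\sigma$, with its offset $\sigma$ given below.

| Ad | Offset $\sigma$ | Frequency | Score |
|---|---|---|---|
| vertex ad of $c=(v,a)$ | $-3H-g(c)$ | $\deg(v)(D-\sigma+1)$ | $\deg(v)$ |
| edge ad of $c=(j,a,b)$ | $6H+g(c)$ | $2(D-\sigma+1)$ | $2$ |
| companion of $c=(j,a,b)$ | $-5H-g(c)+2jG$ | $D-\sigma+1$ | $1$ |
| key of edge $j$ | $-H-2jG$ | $D-\sigma-5$ | $1$ |

Each offset is within $4kG<H/3$ of the multiple of $H$ shown. So $|\sigma|\le\Delta$, and only edge ads have positive offsets. All frequencies are at most $K$.

A key has area $D^2-5D-5\sigma-\sigma^2$. Any other ad, of score $p$, has area $p(D^2+D+\sigma-\sigma^2)$. With $Q=D^2$, we have $KL=PQ$ and $|s_iw_i-p_iQ|\le6p_iD$. This implies (1).

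**Lemma 8.** *An exact slot consists of the edge ad of some choice $c=(j,a,b)$, together with either the vertex ads of the ends of $c$, or the companion of $c$ and the key of $j$.*

*Proof.* An exact slot has three ads whose offsets sum to zero. The multiples of $H$ must cancel, so their coefficients are $(6,-3,-3)$ or $(6,-5,-1)$. In the first case, apply $(\ast)$.

In the second case, suppose that the slot has the edge ad of $c$, the companion of a choice $c'$ on edge $j'$, and the key of $j''$. Then $g(c)-g(c')=2G(j''-j')$. The left side has absolute value below $2G$, so $j'=j''$ and $c=c'$. ∎

**Lemma 9.** *This instance has a complete schedule if and only if the 2-CSP instance is satisfiable.*

*Proof.* Given a satisfying assignment, select all keys and all ads of its choices. Their total score is $6k$. For each edge, fill $D$ slots with each of the two triples of Lemma 8.

We now correct the frequencies, one edge at a time. Each of the two vertex ads and the companion receives $1-\sigma$ extra copies, and the key receives $-\sigma-5$, where $\sigma$ is the offset of the receiving ad. These four numbers lie in $[0,D/2]$. Each extra copy replaces a copy of the edge ad, in a slot of the triple that does not contain the receiving ad. Loads only decrease. If the edge ad has offset $\sigma'$, it loses $2\sigma'-2$ copies and keeps $2(D-\sigma'+1)$. All frequencies are then correct.

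Conversely, take a complete schedule with $r\le k$ keys. By the formulas for the areas, its fullness is within $12k\Delta^2\le D/4$ of
$$6kD^2+(6k-r)D-5rD=KL+6(k-r)D.$$
Hence $r=k$, and at most $D/4$ slots are not exact.

The key of edge $j$ has frequency in $[D,D+\Delta]$, so it appears in an exact slot. By Lemma 8, the edge ad and the companion of some choice on $j$ are scheduled. This edge ad has frequency at least $2D-2\Delta>(D+\Delta)+D/4$. It therefore appears in an exact slot without the key, and the vertex ads of both its ends are scheduled.

We have found a key, a companion and an edge ad for every edge, and a vertex ad for every vertex. Their scores already add up to $k+k+2k+2k=6k$. So each vertex has exactly one scheduled vertex ad, and the corresponding letters satisfy every edge. ∎

### 4.3 The lower bounds

We use a theorem of Marx [16], in the form given by Karthik et al. [13, Theorem 1.5]. Under ETH, there is an $\alpha>0$ such that, for every sufficiently large fixed even $\kappa$, 2-CSP on 3-regular simple bipartite graphs with $\kappa$ vertices cannot be solved in time $O(|\Sigma|^{\alpha\kappa/\log\kappa})$.

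**Theorem 3.** *Fix $\delta>0$. Consider either MAXSPACE-R with all sizes within $\delta L$ of $L/2$, or MAXSPACE with all sizes within $\delta L$ of $L/3$. Let all numbers be integers written in unary, and let $N$ be the resulting input length. Then:*

1. *The problem is NP-hard, and it has no EPTAS unless FPT = W[1].*
2. *Under ETH, there is a $c>0$ such that, for every sufficiently small fixed $\varepsilon$, it has no $(1-\varepsilon)$-approximation running in time $O(N^{c/(\varepsilon\log(1/\varepsilon))})$.*

*Proof.* In both reductions, the offsets have absolute value at most $\Delta\le\delta L$. The number of ads, all numbers involved and the construction time are bounded by a fixed polynomial in $k$ and $|\Sigma|$. By Lemmas 1, 7 and 9, a $(1-\varepsilon)$-approximation with $\varepsilon\le1/(12k)$ decides the 2-CSP instance.

Finding a clique of size $\kappa$ is a 2-CSP with $k=\binom\kappa2$ edges. Since Clique is NP-hard and W[1]-hard, the first statement follows.

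For the second, let $\kappa$ be the largest even integer with $\kappa\le1/(18\varepsilon)$. A 3-regular graph on $\kappa$ vertices has $k=3\kappa/2$ edges, so $\varepsilon\le1/(12k)$. The supposed algorithm would solve 2-CSP on such graphs in time $|\Sigma|^{O(1+c\kappa/\log\kappa)}$. For small $c$ and large $\kappa$, this contradicts the theorem quoted above. ∎

For MAXSPACE with sizes close to $L/3$, Theorem 2 with $m=4$ shows that this exponent is optimal up to a factor $O(\log(1/\varepsilon))$.

## 5 An exact algorithm for MAXSPACE with sizes above $L/3$

We finally show that release dates are essential in Section 4.1, and that the constant $1/3$ in Section 4.2 cannot be raised. Suppose that all sizes exceed $L/3$, and call the ads that are not large *medium*.

Give a medium ad the rank $s_i$ and a large ad the rank $L-s_i$. Sort the ads by non-increasing rank, with large ads first in a tie. A large ad then fits with a medium ad exactly when it precedes it.

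For a set $C$ of ads, let $Z$ be $K$ minus the total frequency of its large ads. Let $W_i$ and $V_i$ be the total frequencies of the large and medium ads of $C$, respectively, among $A_1,\dots,A_i$.

**Lemma 10.** *The set $C$ can be scheduled if and only if $Z\ge0$ and every medium ad $A_i\in C$ satisfies*
$$w_i\le W_i+Z\qquad\text{and}\qquad V_i\le W_i+2Z. \tag{6}$$

*Proof.* Copies of large ads need distinct slots, so $Z\ge0$ is necessary. Place these copies. Each of their slots can take one medium ad that fits beside the large one. Each of the other $Z$ slots can take any two distinct medium ads.

Placing the medium ads is now a flow problem, with an arc of capacity 1 from each medium ad to each slot that admits it. By the max-flow min-cut theorem, it is solvable exactly when every nonempty set $I$ of medium ads of $C$ satisfies
$$\sum_{A_j\in I}w_j\le W_i+\min\{2,|I|\}\,Z,$$
where $A_i$ is the last ad of $I$. For a given $A_i$, it suffices to check $I=\{A_i\}$ and the set of all medium ads of $C$ up to $A_i$. These two conditions are equivalent to (6). ∎

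**Theorem 4.** *MAXSPACE with all sizes above $L/3$ can be solved exactly in time polynomial in $N$.*

*Proof.* Try every $Z\in\{0,\dots,K\}$. Scan the ads in sorted order. For each state $(i,W,V)$ with $W\le K$ and $V\le2K$, store the largest area of a subset of $\{A_1,\dots,A_i\}$ that has $W_i=W$ and $V_i=V$ and satisfies (6).

The next ad is either skipped or added. When a medium ad is added, condition (6) depends only on that ad, the new state and $Z$. At the end, take the best state with $W=K-Z$.

Over all $Z$, this takes $O(nK^3)$ arithmetic operations after sorting. By Lemma 10, it finds an optimal set of ads, and one flow computation gives the schedule. ∎

## 6 Final remarks

Under ETH, any improvement of the $1/9$-approximation of [4] to a ratio $1-\varepsilon$ must take time $N^{\Omega(1/\varepsilon)}$. Unless FPT = W[1], their exact algorithm for large ads cannot be extended to sizes slightly below $L/2$, even as an EPTAS. These results concern running time. They do not rule out a PTAS for MAXSPACE-R, and they do not apply when $K$ is constant.

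Our matching scheme requires a lower bound on the sizes and does not handle release dates. We do not know whether the exponent $O(1/\varepsilon)$ can be kept without these restrictions. It also remains to close the logarithmic gap for sizes close to $L/3$. Removing the factor $\log\kappa$ from the lower bound for sparse 2-CSP would close it.
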